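# Limits of Accuracy in Finite-Difference Score Matching: Lower Bounds and High-Order Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-difference (FD) score matching trains a score network from two evaluations per sample, with second-order accuracy in the step size $\epsilon$. We ask what order $k$ evaluations can reach. We work on the torus, with scores and model perturbations of Hölder smoothness $\beta$. We allow any objective that separates distant distributions by a unit margin and amplifies evaluation errors by at most $1/\epsilon$. We prove that its worst-case gradient bias is $\Omega(\epsilon^{2k(1+\beta)-2})$ whenever this exponent is positive. For Lipschitz scores and two evaluations, we construct a matching objective, so the optimal order is six. The bound is also attained for bounded scores with every $k\ge2$. For every $\beta>0$ and large $k$, its exponent is attained up to $\mathcal O_\beta(\sqrt k)$.

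## 1 Introduction

Score matching (SM) [2] fits a vector field to the gradient of the data log-density. Both SM and its sliced variant [3] differentiate the network with respect to its input, which makes training expensive. Pang et al. [1] replace these derivatives by finite differences. Their objective for score-based models, FD-SSMVR, needs two evaluations and has second-order accuracy. Shrinking its step $\epsilon$ reduces the bias, but magnifies errors in the network outputs by $1/\epsilon$.

Pang et al. note that their formulas have the best order for their number of evaluations, and that each extra evaluation gains one order on sufficiently smooth functions. These statements concern a derivative at one point. Training asks for less: the *expected* gradient should nearly vanish at the true score. This leaves open how accurate a derivative-free objective can be.

In Sec. 3 we prove a lower bound that allows nonlinear losses and random, adaptive evaluation points. In Sec. 4 we construct objectives that meet or approach it. Under the normalization of Sec. 2.2, the least worst-case bias on the torus is as follows.

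| Smoothness | Evaluations | Least bias |
|---|---|---|
| Lipschitz, $\beta=1$ | $2$ | $\Theta(\epsilon^6)$ |
| $1/2\le\beta\le1$ | $2$ | $\Theta(\epsilon^{2+4\beta})$ |
| Bounded, $\beta=0$ | any $k\ge2$ | $\Theta(\epsilon^{2k-2})$ |
| $0<\beta\le1$ | $1$ | $\Theta(\epsilon^{2\beta})$ |
| Any $\beta>0$ | large $k$ | $\Omega(\epsilon^{2k(1+\beta)-2})$ and $\mathcal O(\epsilon^{2k(1+\beta)-C_\beta\sqrt k})$ |

The budget of FD-SSMVR therefore supports four more orders on Lipschitz scores, and no more. For large $k$, an evaluation is worth $2(1+\beta)$ orders on average.

## 2 Background

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $dx$ be the uniform probability measure on $\mathbb T^d$. All vector fields are continuous, and $\|s\|_0$ is the sup norm.

For $\beta>0$, write $\beta=m-1+\alpha$ with $m\in\mathbb N^+$ and $\alpha\in(0,1]$. Then $\|s\|_\beta$ is the maximum of the sup norms of the derivatives of orders $0,\dots,m-1$ and the $\alpha$-Hölder constant of the last derivative at distances at most one. We put $\gamma=1+\beta$.

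The class $\mathcal F_\beta$ consists of smooth functions $f$ with $\|\nabla f\|_\beta\le1$. The data density is $p_f\propto e^f$.

### 2.1 Derivative-free objectives

Let $v$ be uniform on the sphere of radius $\epsilon$. At a sample $x$, the FD-SSMVR loss [1] is

$$\frac1{8d}\|s(x+v)+s(x-v)\|_2^2+\frac1{2\epsilon^2}v^\top\big(s(x+v)-s(x-v)\big).$$

More generally, a **$k$-point objective** is a randomized procedure that receives $x$, evaluates $s$ at no more than $k$ points, possibly adaptively, and returns a real number. Denote its expected output by $S(x,s)$, and put $\mathcal J_f(s)=\mathbb E_{p_f}S(x,s)$.

We assume that $S$ is measurable, bounded on bounded sets of fields, and continuously differentiable in $s$ for the sup norm. We write $DS(x,s)[h]$ for its derivative in direction $h$. A finite sum of $k$-point objectives is a $k$-point objective, since we can evaluate one random summand and rescale it.

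### 2.2 Gain, margin and bias

We describe an objective by three numbers:

$$\begin{aligned}
M&=\sup\{|DS(x,s)[h]|:\ x\in\mathbb T^d,\ \|s\|_\beta\le1,\ \|h\|_0\le1\},\\
\kappa&=\inf\{\mathcal J_f(\nabla g)-\mathcal J_f(\nabla f):\ f,g\in\mathcal F_\beta,\ \operatorname{Var}_{dx}(g-f)\ge1/8\},\\
B&=\sup\{|D\mathcal J_f(\nabla f)[h]|:\ f\in\mathcal F_\beta,\ \|h\|_\beta\le1\}.
\end{aligned}$$

The **gain** $M$ measures how much errors in the network outputs are amplified. FD-SSMVR has gain of order $1/\epsilon$, so $1/M$ serves as the step size of a general objective.

The **margin** $\kappa$ fixes the scale and excludes the zero loss.

The **bias** $B$ is the largest population gradient at the truth, where $h$ stands for $\partial_\theta s_\theta$. It vanishes for exact SM. If the objective has curvature between two positive constants along a one-parameter model, then the gradient at the truth and the error of the minimizer have the same order.

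We study

$$B^*_{k,\beta}(\epsilon)=\inf\{B:\ k\text{-point objectives with }\kappa\ge1,\ M\le1/\epsilon\}$$

as $\epsilon\to0$. Implicit constants may depend on $d,k,\beta$ unless we say otherwise.

## 3 Bounding the bias via nested perturbations

The intuition is a form of detailed balance. Suppose the truth is stationary for every $f$. Then the influence of $f(z)$ on the loss at $y$, divided by the influence of $f(y)$ on the loss at $z$, must be $e^{f(z)-f(y)}$. With $k$ evaluations, both influences have degree at most $k-1$ in the score between these points. A ratio of such polynomials matches the exponential only up to an error of order $2k-1$.

Three lemmas turn this into a bound. All proofs are in Appendix A.

**Lemma 1.** *(Low degree) Suppose no two of the fields $h_i$ are nonzero at the same point. For a $k$-point objective, every mixed derivative of $t\mapsto S(x,s+\sum_it_ih_i)$ in $k+1$ distinct variables vanishes as a distribution.*

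Call smooth functions $\tau_0,\dots,\tau_{2k-1}$ a **chain** if no two of their gradients are nonzero at the same point, and

$$\tau_0\tau_i=0\quad(i\ge1),\qquad \tau_i\tau_j=\tau_i\quad(1\le i<j).$$

Thus $\tau_1,\dots,\tau_{2k-1}$ are nested, and $\tau_0$ lives outside them. Below, the variables $\xi_i$ are independent and have a fixed smooth density with compact support in $(-1,1)$.

**Lemma 2.** *(Weak interaction across a chain) Let $(\tau_i)$ be a chain, and let $0<\delta\le1$ satisfy $\delta\|\nabla\tau_i\|_\beta\le1$ for all $i$. Put $f_t=f+\sum_it_i\tau_i$. Suppose that $f_t\in\mathcal F_\beta$ and $|f_t|\le1$ whenever all $|t_i|\le\delta$. Then for $t_i=\delta\xi_i$, every $k$-point objective satisfies*

$$\left|\mathbb E\int e^{f_t(x)}\,\tau_1(x)\,DS(x,\nabla f_t)[\nabla\tau_0]\,dx\right|\le C_kB\,\delta^{-2k}.$$

The bias thus controls interactions between separated points. The gain controls interactions between nearby points. The next lemma splits a general interaction into these two kinds.

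**Lemma 3.** *(Multiscale decomposition) Let $\Phi$ be smooth on $\mathbb T^2$ with $\Phi(y,y)=\partial_z\Phi(y,y)=0$. For each integer $L\ge0$ there is a finite decomposition*

$$\Phi(y,z)=\Phi_*(y,z)+\sum_{0\le l<L}\sum_{r\ge1}c_{l,r}\,\tau_1^{l,r}(y)\,\tau_0^{l,r}(z),$$

*where each $(\tau_i^{l,r})_i$ is a chain on $\mathbb T$, and for every $q$,*

$$|\partial_z\Phi_*|\le C2^{-L},\qquad |c_{l,r}|\le C_q4^{-l}r^{-q},\qquad \|\tau_i^{l,r}\|_0+\|\nabla\tau_i^{l,r}\|_\beta\le C(2^lr)^\gamma.$$

*The constants do not depend on $L$. The constants, the chains and the number of terms depend on $\Phi$ only through bounds on its derivatives.*

**Theorem 1.** *(Lower bound) Let $k\ge1$ and $\beta\ge0$, with $(k,\beta)\ne(1,0)$. There is $c>0$, depending only on $k$ and $\beta$, such that in every dimension and for all $0<\epsilon\le1$,*

$$B^*_{k,\beta}(\epsilon)\ge c\,\epsilon^{2k(1+\beta)-2}.$$

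**Remark.** The proof uses only smooth gradient directions $h=\nabla H$. The bias is therefore already present in a well-specified one-parameter exponential family $p_\theta\propto e^{f+\theta H}$, which may depend on the objective.

## 4 Constructing high-order objectives

### 4.1 Rewriting objectives in line integrals

With $v$ as in Sec. 2.1, put

$$a(t)=v^\top s(x+tv),\qquad \Delta=\int_0^1a(t)\,dt.$$

At the truth, $\Delta=f(x+v)-f(x)$. A loss $\varphi(\Delta)$ has zero bias if $\varphi'(t)=e^t\varphi'(-t)$. This is the principle behind minimum probability flow (MPF) and conditional noise-contrastive estimation [8–10].

A score network does not give us $\Delta$, and each evaluation gives one noisy sample of it. We therefore need to estimate a nonlinear function of a mean. Let $U_j(y)$ be the average of all products of $j$ distinct coordinates of $y\in\mathbb R^q$, with $U_0=1$. Let $\bar y$ be the mean of the coordinates, and define

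$$\widehat\varphi(y)=\sum_{j=0}^q\frac{\varphi^{(j)}(\bar y)}{j!}\,U_j(y_1-\bar y,\dots,y_q-\bar y).$$

**Lemma 4.** *(Debiased plug-in) Let $\varphi$ be smooth, let $y_1,\dots,y_q$ be bounded and i.i.d. with mean $\mu$, and put $r_i=y_i-\mu$. Then*

$$\mathbb E\widehat\varphi(y)-\varphi(\mu)=\frac1{q!}\,\mathbb E\int_0^{\bar r}\varphi^{(q+1)}(\mu+z)\prod_{i=1}^q(r_i-z)\,dz.\tag{1}$$

**Lemma 5.** *(Margin) Fix $\lambda>0$. Suppose that, uniformly over $f\in\mathcal F_\beta$ and $\|s\|_\beta\le1$,*

$$\mathcal J_f(s)=\lambda\epsilon^{-2}\,\mathbb E_{p_f}\mathbb E_v[\Delta+\Delta^2/4]+C_\epsilon+o(1),$$

*where $C_\epsilon$ does not depend on $s$. Then $\kappa$ is bounded below by a positive constant for small $\epsilon$.*

### 4.2 Three instantiations

**Padé objective.** The polynomials

$$P_n(t)=\sum_{j=0}^n\frac{(2n-j)!\,n!}{(2n)!\,j!\,(n-j)!}\,t^j$$

satisfy the classical Padé relation $P_n(t)-e^tP_n(-t)=\mathcal O(t^{2n+1})$ [15]. Define $\varphi$ by $\varphi(0)=0$ and

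$$\varphi'(t)=\tfrac12\big(P_{k-1}(t)+e^tP_{k-1}(-t)\big).$$

With $t_1,\dots,t_k$ independent and uniform on $[0,1]$, take

$$S(x,s)=2\epsilon^{-2}\,\mathbb E\,\widehat\varphi\big(a(t_1),\dots,a(t_k)\big).\tag{2}$$

**Theorem 2.** *(Optimal order for bounded scores) If $0\le\beta\le1$ and $(k,\beta)\ne(1,0)$, then*

$$B^*_{k,\beta}(\epsilon)=\mathcal O\big(\epsilon^{2k-2+\beta(k+1)}\big).$$

*This matches Theorem 1 when $\beta=0$ or $k=1$.*

**Two-scale objective.** For two evaluations and Lipschitz scores, Theorem 2 gives order five. A second, finer difference supplies the last order.

Let $t_1<t_2$ be two independent uniform points of $[0,1]$ after sorting. Put

$$w=t_2-t_1,\qquad \bar a=\tfrac12\big(a(t_1)+a(t_2)\big),\qquad u=a(t_2)-a(t_1).$$

Also put $b_0(x)=v^\top s(x)$, $b_1(x)=v^\top s(x+wv)$ and $R=e^{w(b_0+b_1)/4}(b_1-b_0)^2$. With $\rho=\epsilon^{\gamma/(2\beta)}$, define

$$\begin{aligned}
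\ell_0&=e^{\bar a/2}\Big(1-\frac{u^2}{32}+\frac{(1-t_1-t_2)u^3}{192}\Big),\\
\ell_1&=\frac{R(x+\rho v)-R(x-\rho v)}{2\rho}+\frac{5b_0(x)+b_1(x)}6\,R(x),\\
S(x,s)&=4\epsilon^{-2}\,\mathbb E\big[\ell_0+\ell_1/32\big].
\end{aligned}\tag{3}$$

There are four summands, and each uses two evaluations. The term $\ell_0$ estimates the MPF loss $e^{\Delta/2}$. The term $\ell_1$ contains an FD Stein operator and cancels the leading bias of $\ell_0$. Its finer step does not raise the order of the gain, because $R$ is quadratic in the small difference $b_1-b_0$.

**Theorem 3.** *(Optimal order for two evaluations) If $1/2\le\beta\le1$, then*

$$B^*_{2,\beta}(\epsilon)=\Theta(\epsilon^{2+4\beta}),$$

*and Eq. (3) attains this order after rescaling by constants. For Lipschitz scores the order is six.*

In the Lipschitz case, Eq. (3) can be sampled with two evaluations and with variance bounded as $\epsilon\to0$ (Appendix B.1).

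**Moving Padé objective.** Eq. (2) expands the exponential around zero. For smooth scores it is better to expand around a prediction of $\Delta$, extrapolated from a very short segment. Spending $\mathcal O(\sqrt k)$ evaluations on this prediction gives the following result.

**Theorem 4.** *(Asymptotically optimal exponent) For every $\beta>0$ there is $C_\beta$ such that, for all $k\ge C_\beta$,*

$$B^*_{k,\beta}(\epsilon)=\mathcal O\big(\epsilon^{2k(1+\beta)-C_\beta\sqrt k}\big).$$

## 5 Related work

The closest work is Pang et al. [1]. The loss $\Delta+\Delta^2/4$ appears in their comparison with MPF. Denoising SM [4] and local curvature smoothing [5] are one-point objectives. Richardson extrapolation in the noise level [6] raises the order through expansions that need further derivatives of the density. Theorems 2 and 3 need at most a Lipschitz score. Randomized telescoping [7] removes the bias of finite differences, but it uses arbitrarily small steps and has unbounded gain. We know of no earlier determination of the optimal order at a given evaluation budget and gain.

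When the log-density itself can be evaluated, pairwise losses are exactly consistent [8–10]. Our lower bound concerns models that output only a score. Chen et al. [12] estimate exponentials of line integrals by products of a random, unbounded number of score evaluations, for the purpose of sampling. We use the same product estimator for powers of $\Delta$.

Several of our tools are classical. Lemma 1 is the degree bound for decision trees [14], and Lemma 2 uses Minsky–Papert symmetrization [13]. Lemma 3 is a Whitney-type decomposition. Taylor expansions with U-statistics, as in Lemma 4, are standard in bias reduction [16]. The proof of Theorem 4 obtains losses by differentiating a homogeneous entropy, as in the theory of proper local scoring rules [11].

## 6 Conclusion

On the torus, at unit margin and gain $1/\epsilon$, we bounded the order of accuracy of all $k$-point objectives by $2k(1+\beta)-2$, whenever this number is positive. The bound is exact for bounded scores with $k\ge2$, and for Lipschitz scores with $k\le2$. Its growth rate in $k$ is correct at every smoothness.

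The exact order remains open outside the cases matched in Theorems 2 and 3. For example, with three evaluations and Lipschitz scores it lies between nine and ten. Our results concern worst-case population gradients of scalar objectives, and they do not cover other update rules (Appendix B.2). We have not tested the new objectives empirically.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Allow each of the $k+1$ variables two values, and fix all other variables and the random seed. One evaluation depends on at most one of these binary choices. The output is therefore computed by a decision tree of depth $k$, so it is a sum of functions of at most $k$ choices. Its mixed difference in all $k+1$ choices is zero. Average over the seed, divide by the increments, and let the increments tend to zero. ∎

### A.2 Proof of Lemma 2

Let $n=2k-1$, and abbreviate $S=S(x,\nabla f_t)$. For $A\subseteq[n]=\{1,\dots,n\}$, put $A^c=[n]\setminus A$, $\tau_A=\prod_{i\in A}\tau_i$ and $\partial_A=\prod_{i\in A}\partial_i$. Derivatives in $t$ are distributional. Define

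$$\omega_j=\int e^{f_t}\partial_jS\,dx,\qquad I_A=\int\tau_{A^c}\,\partial_A\big(e^{f_t}\partial_0S\big)\,dx.$$

The definition of the bias gives $|\omega_j|\le eB/\delta$. Write $\mathbb EI_A$ for the pairing of $I_A$ with the smooth density of $t$. Since $\tau_{[n]}=\tau_1$, our goal is to bound $\mathbb EI_\emptyset$.

**Large sets.** For $A=[n]$ we have $I_A=\partial_A\omega_0$. Now let $k\le|A|<n$ and $j=\min A^c$, so that $\tau_{A^c}=\tau_j$. Mixed derivatives commute, which gives

$$\partial_j\omega_0-\partial_0\omega_j=\int e^{f_t}\tau_j\,\partial_0S\,dx-\int e^{f_t}\tau_0\,\partial_jS\,dx.$$

Apply $\partial_A$. The factor $e^{f_t}\tau_0$ does not depend on $t_1,\dots,t_n$, and $\partial_A\partial_jS=0$ by Lemma 1. Hence

$$I_A=\partial_A(\partial_j\omega_0-\partial_0\omega_j).$$

In both cases at most $n$ derivatives fall on an $\omega$. Moving them onto the density of $t$ yields $|\mathbb EI_A|\le C_kB\delta^{-2k}$ for all $|A|\ge k$.

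**Extrapolation.** By the product rule,

$$I_A=\sum_{E\subseteq A}X_E,\qquad X_E=\int e^{f_t}\tau_{E^c}\,\partial_E\partial_0S\,dx.$$

Lemma 1 gives $X_E=0$ for $|E|\ge k$. The average of $\mathbb EI_A$ over sets of size $i$ is therefore

$$\sum_{|E|<k}\mathbb EX_E\,\binom{i}{|E|}\Big/\binom{n}{|E|}.$$

This is a polynomial in $i$ of degree at most $k-1$. We have bounded it at the $k$ points $i=k,\dots,2k-1$, so Lagrange interpolation bounds it at $i=0$. ∎

### A.3 Proof of Lemma 3

Take a smooth $\chi$ that equals one on $[-2,2]$ and is supported in $(-3,3)$. Let $\Psi_0(y,w)=\Phi(y,y+w)$. For $l\ge1$, let

$$\Psi_l(y,w)=\chi(w)\,\Phi(y,y+2^{-l}w),\qquad |w|\le\pi,$$

extended periodically in $w$. Since $\Phi$ vanishes to second order on the diagonal, $\Psi_l$ and each of its derivatives are $\mathcal O(4^{-l})$.

Put $\Phi_l(y,z)=\Psi_l(y,2^l(z-y))$. Then $\Phi_0=\Phi$, $|\partial_z\Phi_L|\le C2^{-L}$, and

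$$\Phi_l-\Phi_{l+1}=D_l\big(y,2^l(z-y)\big),\qquad D_l(y,w)=\Psi_l(y,w)-\Psi_{l+1}(y,2w).$$

The function $D_l$ vanishes for $|w|\le1$. Its Fourier coefficient of index $(i,j)$ is at most $C_q4^{-l}(1+|i|+|j|)^{-q}$ in absolute value, for every $q$.

Fix a finite smooth partition of unity $(\theta_\nu)$ on $\mathbb T$, with $\theta_\nu$ supported within $1/4$ of a point $w_\nu$. Let $\zeta_\nu$ be smooth, zero within $1/2$ of $w_\nu$, and one beyond $3/4$. Since $D_l$ vanishes for $|w|\le1$,

$$\Phi_l-\Phi_{l+1}=\sum_\nu\theta_\nu(2^ly)\,\zeta_\nu(2^lz)\,D_l\big(y,2^l(z-y)\big).$$

Expanding $D_l$ in its Fourier series gives a sum of multiples of $\tau_1(y)\tau_0(z)$, where

$$\tau_1(y)=\theta_\nu(2^ly)\operatorname{trig}\big((i-2^lj)y\big),\qquad \tau_0(z)=\zeta_\nu(2^lz)\operatorname{trig}(2^ljz),$$

and each $\operatorname{trig}$ is a sine or a cosine.

To complete the chain, fix radii $1/4<\varrho_2<\dots<\varrho_{2k}<1/2$. For $2\le b\le2k-1$, let $\tau_b(y)$ be a fixed smooth cutoff of $2^ly$ that equals one within $\varrho_b$ of $w_\nu$ and zero beyond $\varrho_{b+1}$.

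Enumerate the terms by $r=1,2,\dots$ in increasing order of $|i|+|j|$, so that $|i|+|j|\le r\le C(1+|i|+|j|)^2$. This gives the bound on $c_{l,r}$. The derivative of order $o$ of any chain member is at most $C_o(2^lr)^o$, and interpolation gives the Hölder bound. The series converge in $C^1$, so we truncate them and add the small tails to $\Phi_L$ to form $\Phi_*$. ∎

### A.4 Proof of Theorem 1

Let $N=2k\gamma-2>0$, and consider an objective with $\kappa\ge1$ and $M\le1/\epsilon$. All constants in this proof depend only on $k$ and $\beta$. We view functions on $\mathbb T$ as functions of the first coordinate.

Let $g(y)=\frac12\cos y$, which has variance $1/8$. For $u\in[0,1]$, put

$$\Phi^u(y,z)=\int_{g(y)}^{g(z)}\big(e^{-ug(y)}-e^{-uw}\big)\,dw.$$

Apply Lemma 3 to these functions with a common $L$ and common chains.

**A random base point.** Using independent variables $\xi_i^{l,r}$, let

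$$F=\sum_{l,r}\delta_{l,r}\sum_i\xi_i^{l,r}\tau_i^{l,r},\qquad \delta_{l,r}=c_0\,(2^lr)^{-\gamma}\,r^{-2}\,2^{-(L-l)N/(4k)}.$$

The last two factors are summable over $l$ and $r$, uniformly in $L$. For small $c_0$, we thus have $|F|\le1/2$ and $\|\nabla F\|_\beta\le1/2$ for all values of the $\xi$'s in $[-1,1]$. Hence $f_u=F+ug$ lies in $\mathcal F_\beta$ and satisfies $|f_u|\le1$.

Define the linear functional

$$T_u[\Phi]=\mathbb E\int e^{f_u(x)}\,DS(x,\nabla f_u)\big[\nabla\Phi(x_1,\cdot)\big]\,dx.$$

The gain gives $|T_u[\Phi_*^u]|\le CM2^{-L}$. For each chain, condition on the variables of all other chains and apply Lemma 2. With $q$ large, this gives

$$\begin{aligned}
|T_u[\Phi^u]|&\le CM2^{-L}+CB\sum_{l<L}\sum_r4^{-l}r^{-q}\delta_{l,r}^{-2k}\\
&\le CM2^{-L}+CB\sum_{l<L}2^{Nl+N(L-l)/2}\\
&\le C\big(M2^{-L}+B2^{NL}\big).
\end{aligned}\tag{4}$$

**Using the margin.** For every realization of $F$, we have $\mathcal J_F(\nabla f_1)-\mathcal J_F(\nabla f_0)\ge1$. Multiply by $\int e^Fdx\ge e^{-1}$ and use $e^F=e^{f_u}e^{-ug}$ to obtain

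$$e^{-1}\le\int_0^1\!\!\int e^{f_u(x)}\,e^{-ug(x_1)}\,DS(x,\nabla f_u)[\nabla g]\,dx\,du.$$

By the definition of $\Phi^u$,

$$e^{-ug(y)}g'(z)=\partial_z\Phi^u(y,z)+e^{-ug(z)}g'(z).$$

The last term is a gradient field of bounded $\beta$-norm that does not depend on the sample. It therefore contributes $\mathcal O(B)$. Taking expectations and using Eq. (4), we find

$$1\le C\big(2^{-L}/\epsilon+B2^{NL}\big)$$

for some $C\ge1$. The least $L$ with $2^L\ge2C/\epsilon$ gives $B\ge c\epsilon^N$. ∎

### A.5 Proofs of Lemmas 4 and 5

For Lemma 4, let

$$G(c)=\sum_{j=0}^q\frac{\varphi^{(j)}(c)}{j!}\,U_j(y_1-c,\dots,y_q-c).$$

Since $\partial_cU_j=-jU_{j-1}$, the derivative telescopes to $G'(c)=\varphi^{(q+1)}(c)\prod_i(y_i-c)/q!$. Independence gives $\mathbb EG(\mu)=\varphi(\mu)$. Integrating $G'$ from $\mu$ to $\bar y$ proves Eq. (1). ∎

**Conventions.** From now on $p=p_f$, which lies between two positive constants. The symbol $\mathbb E_p$ includes all internal randomness. *Reversal* is the substitution $(x,v)\mapsto(x+v,-v)$. It preserves the product of $dx$ and the law of $v$, and sends $a(t)$ to $-a(1-t)$.

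For Lemma 5, let $\Delta_f=f(x+v)-f(x)$. Reversal gives

$$\mathbb E_p\Delta=\tfrac12\mathbb E_p\big[(1-e^{\Delta_f})\Delta\big]=-\tfrac12\mathbb E_p[\Delta_f\Delta]+\mathcal O(\epsilon^3).$$

With $H=g-f$, completing the square yields

$$\mathcal J_f(\nabla g)-\mathcal J_f(\nabla f)=\frac\lambda{4\epsilon^2}\,\mathbb E_p\big(H(x+v)-H(x)\big)^2+o(1).$$

Since $|\nabla H|\le2$, the Fourier modes with $|n|>8$ carry variance at most $1/16$. If $\operatorname{Var}H\ge1/8$, the modes with $1\le|n|\le8$ carry at least $1/16$. For these modes and $\epsilon\le1/8$, we have $\mathbb E|e^{in^\top v}-1|^2\ge\epsilon^2/(2d)$. Parseval's identity and the lower bound on $p$ finish the proof. ∎

In the remaining proofs, $\eta=\epsilon^\gamma$. A dot denotes the derivative at $s=\nabla f$ in a direction $h$ with $\|h\|_\beta\le1$. Bounds on quantities that are linear in $s$ also hold for their dotted versions. In particular, for $\beta\le1$, the quantities $a$ and $\dot a$ are $\mathcal O(\epsilon)$, and their oscillations on $[0,1]$ are $\mathcal O(\eta)$.

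It suffices to obtain margin at least $c$ and gain at most $C/\epsilon$. Dividing the objective by $c$ and multiplying the step by $C/c$ then meets the definition of $B^*$.

### A.6 Proof of Theorem 2

By construction, $\varphi'(t)=e^t\varphi'(-t)$ and $\varphi(t)=t+t^2/4+\mathcal O(t^3)$. The Padé relation shows that $\varphi^{(k+1)}$ is $t^{k-1}$ times an entire function.

At the truth, reversal gives

$$\mathbb E_p[\varphi'(\Delta)\dot\Delta]=\tfrac12\mathbb E_p\big[\big(\varphi'(\Delta)-e^\Delta\varphi'(-\Delta)\big)\dot\Delta\big]=0.$$

All the bias therefore comes from the remainder in Eq. (1), with $\mu=\Delta$ and $r_i=a(t_i)-\Delta$. Here $\Delta,\dot\Delta=\mathcal O(\epsilon)$ and $r_i,\dot r_i=\mathcal O(\eta)$. The remainder and its derivative are thus $\mathcal O(\epsilon^{k-1}\eta^{k+1})$, so

$$B=\mathcal O(\epsilon^{k-3}\eta^{k+1})=\mathcal O\big(\epsilon^{2k-2+\beta(k+1)}\big).$$

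This exponent is positive, so the remainder adds $o(1)$ to the objective, and Lemma 5 applies. Finally, $\widehat\varphi$ has bounded gradient near zero. A direction with $\|h\|_0\le1$ changes each $a(t_i)$ at rate at most $\epsilon$, so $M=\mathcal O(1/\epsilon)$. ∎

### A.7 Proof of Theorem 3

The lower bound is Theorem 1. For the upper bound, note that $\epsilon^2\le\eta\le\rho$ and $\rho^{2\beta}=\eta$. We will show that $\mathbb E_p[\dot\ell_0+\dot\ell_1/32]=\mathcal O(\eta^4)$.

**A third-moment identity.** Fix $x$ and $v$. Let $r=a-\Delta$ and $m_j=\int_0^1r^j\,dt$, and put

$$z=\int_{t_1}^{t_2}\big(a(t)-\bar a\big)\,dt,\qquad W=\mathbb E_{t_1,t_2}[zu^2].$$

Any three numbers satisfy

$$\begin{aligned}
&\tfrac16(2y_1-y-y_2)(2y-y_1-y_2)(2y_2-y-y_1)\\
&\qquad=-\Big(y-\frac{y_1+y_2}2\Big)(y_2-y_1)^2+\frac{(y-y_1)^3+(y-y_2)^3}6.
\end{aligned}$$

Let $y_1,y,y_2$ be the values of $a$ at three sorted uniform points. The left side is symmetric and has expectation $m_3$. Sorted triples have density $6$ and sorted pairs have density $2$, so

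$$m_3=-3W+\tfrac12\mathbb E\big[(1-t_1-t_2)u^3\big].\tag{5}$$

**The term $\ell_0$.** Put $\bar r=\bar a-\Delta$. Then

$$\mathbb E\bar r=0,\quad \mathbb E\bar r^2=\frac{m_2}2,\quad \mathbb E\bar r^3=\frac{m_3}4,\quad \mathbb Eu^2=2m_2,\quad \mathbb E[\bar ru^2]=m_3.$$

Expand $e^{\bar r/2}(1-u^2/32)$ to third order. Its quadratic terms cancel in expectation, and its cubic terms have expectation $-m_3/96$. Eq. (5) then gives

$$\mathbb E_{t_1,t_2}\ell_0=e^{\Delta/2}\big(1+W/32+\mathcal O(\eta^4)\big).$$

The remainder vanishes to fourth order in $r$, so its derivative is also $\mathcal O(\eta^4)$.

At the truth, $p(x)e^{\Delta/2}=\sqrt{p(x)p(x+v)}$ is invariant under reversal, while $\dot\Delta$ and $\dot W$ change sign. The terms $\dot\Delta/2$ and $\dot W/32$ in the derivative therefore integrate to zero. Since $W\dot\Delta=\mathcal O(\eta^3\epsilon)$ and $e^{\Delta/2}=1+\mathcal O(\epsilon)$, we are left with

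$$\mathbb E_p\dot\ell_0=\tfrac1{64}\mathbb E_p[zu^2\dot\Delta]+\mathcal O(\eta^4).\tag{6}$$

**The fine difference.** Let $\partial_\rho$ denote the central difference in $\ell_1$. Put $\bar b=(b_0+b_1)/2$ and $\tilde u=b_1-b_0$. Differentiating $\ell_1=\partial_\rho R+b_0R+\tilde uR/6$ gives

$$\dot\ell_1=\big(\partial_\rho\dot R+b_0\dot R\big)+R\,\dot{\bar b}\,(1+w\tilde u/12).\tag{7}$$

At the truth, let $G=pb_0=v^\top\nabla p$. Then $\partial_\rho p(x)=\mathbb E_tG(x+tv)$ for $t$ uniform on $[-\rho,\rho]$. Translation invariance gives

$$\int p\big(\partial_\rho\dot R+b_0\dot R\big)dx=\tfrac12\mathbb E_t\int\big(G(x+tv)-G(x)\big)\big(\dot R(x+tv)-\dot R(x)\big)dx.$$

Under such a shift, $G$, $b_i$ and $\dot b_i$ change by $\mathcal O(\eta\rho^\beta)$. Since $\tilde u,\dot{\tilde u}=\mathcal O(\eta)$, the change in $\dot R$ is $\mathcal O(\eta^2\rho^\beta)$. The integral is therefore $\mathcal O(\eta^3\rho^{2\beta})=\mathcal O(\eta^4)$.

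**The cancellation.** For the last term of Eq. (7), let $\tilde z=\int_0^w(a(t)-\bar b)\,dt$. At the truth,

$$p(x)R(x)=\sqrt{p(x)p(x+wv)}\;e^{-\tilde z/2}\,\tilde u^2.$$

The substitution $(x,v)\mapsto(x+wv,-v)$ fixes the square root and $\tilde u$, and changes the signs of $\tilde z$ and $\dot{\bar b}$. In the integral, we may thus replace $e^{-\tilde z/2}$ by $-\sinh(\tilde z/2)$. It follows that

$$\mathbb E_p\dot\ell_1=-\tfrac12\mathbb E_p\big[\tilde z\tilde u^2\dot{\bar b}\big]+\mathcal O(\eta^4).$$

Now replace $x$ by $x+t_1v$. This turns $(\tilde z,\tilde u)$ into $(z,u)$ and $\dot{\bar b}$ into $\dot\Delta+\mathcal O(\eta)$. It also multiplies $p$ by $1+\mathcal O(\epsilon)$. Hence

$$\mathbb E_p\dot\ell_1=-\tfrac12\mathbb E_p[zu^2\dot\Delta]+\mathcal O(\eta^4).$$

After division by $32$, this cancels the main term of Eq. (6). We conclude that $B=\mathcal O(\eta^4/\epsilon^2)=\mathcal O(\epsilon^{2+4\beta})$.

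**Gain and margin.** Let $\|s\|_\beta\le1$ and $\|h\|_0\le1$. The derivative of $\ell_0$ is $\mathcal O(\epsilon)$, and that of $R$ is $\mathcal O(\eta\epsilon)$. Since $\rho\ge\eta$, we get $M=\mathcal O(1/\epsilon)$.

For the margin, $\int p\,\partial_\rho R\,dx=-\int R\,\partial_\rho p\,dx$, so $\mathbb E_p\ell_1=\mathcal O(\epsilon\eta^2)$. Also,

$$4\,\mathbb E_{t_1,t_2}\ell_0=4+2(\Delta+\Delta^2/4)+\mathcal O(\epsilon^3).$$

Lemma 5 now applies. ∎

### A.8 Proof of Theorem 4

Recall that $\beta=m-1+\alpha$. Set

$$q=\lfloor\sqrt k\rfloor,\quad n=k-(2m+1)q,\quad \mu=\lceil K\sqrt k\rceil,\quad \nu=n-\mu,\quad \rho=\epsilon^{(\mu-1)/m}.$$

We choose $K$, depending only on $\beta$, so that for all large $k$ we have $\mu\ge3$, $\nu\ge1$ and

$$\rho^{\alpha(q+1)-m}\le\epsilon^{2k\gamma}.\tag{8}$$

**Predicting $\Delta$.** We use a consequence of Newton's interpolation formula. Suppose the $j$-th derivative of a function has $\alpha$-Hölder constant $\eta$. Then interpolation at $j+1$ distinct points of an interval of length $\delta$ has error $\mathcal O(\eta\delta^{j+\alpha})$ on that interval. This applies to $a$ with $j=m-1$, and to $A(t)=\int_0^ta$ with $j=m$.

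Put $A_j=A(j\rho)$. Let $c=\sum_{j=1}^m\lambda_jA_j$ be the value at $1$ of the polynomial that interpolates $A$ at $0,\rho,\dots,m\rho$. Then

$$\lambda_j=\mathcal O(\rho^{-m}),\qquad \Delta-c=\mathcal O(\eta).$$

Let $\pi$ be the polynomial that interpolates $a$ at $0,\rho,\dots,(m-1)\rho$. For $T$ uniform on $[0,1]$, define

$$\hat c=\int_0^1\pi(t)\,dt+\sum_{j=1}^m\lambda_j\,j\rho\,(a-\pi)(j\rho T),\qquad \hat A_j=j\rho\,a(j\rho T).$$

The extrapolation is exact on the primitive of $\pi$, so $\mathbb E\hat c=c$. Also $\mathbb E\hat A_j=A_j$. These estimators use $2m$ evaluations and one evaluation, respectively. Since $a-\pi=\mathcal O(\eta\rho^\beta)$ on $[0,m\rho]$, we have

$$\hat c-c=\mathcal O(\eta\rho^\alpha),\qquad \hat c=\mathcal O(\epsilon),\qquad \hat A_j-A_j=\mathcal O(\rho).\tag{9}$$

**Moving the Padé expansion to $c$.** Let $E_0(t)=P_n(t)-e^tP_n(-t)$. For $0\le j<2\nu$, let $Y_j$ solve $\partial^\nu(\partial-1)^\nu Y_j=0$ with $Y_j^{(i)}(0)=\mathbf 1[i=j]$ for $0\le i<2\nu$. Each $Y_j$ is a polynomial plus $e^t$ times a polynomial, both of degree below $\nu$. Therefore

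$$E(c,t):=E_0(t)-\sum_{j<2\nu}E_0^{(j)}(c)\,Y_j(t-c)=P(c,t)-e^tQ(c,t),$$

where $P$ and $Q$ have degree at most $n$ in $t$ and coefficients entire in $c$.

By construction, $E$ is divisible by $(t-c)^{2\nu}$. Since $E_0^{(j)}(c)=\mathcal O(c^{2n+1-j})$, both $P(c,t)-P_n(t)$ and $Q(c,t)-P_n(-t)$ are divisible by $c^{2\mu}$.

**An ideal loss.** In this paragraph, the subscripts $c$ and $t$ denote partial derivatives, and all functions are evaluated at $(c,\Delta)$. Attach losses to $m+2$ nodes of the segment:

$$\begin{aligned}
&\text{at }x:&&P-P_t-\textstyle\sum_j\lambda_jP_c,\\
&\text{at }x+j\rho v\ \ (1\le j\le m):&&\lambda_je^{-A_j}P_c,\\
&\text{at }x+v:&&Q+Q_t=e^{-\Delta}(P_t-E_t).
\end{aligned}$$

A sample pays the sum of these losses, each for the segment translated so that the corresponding node is the sample. In the population objective, each loss is then weighted by the density at its node. At the truth these densities are $p(x)$, $p(x)e^{A_j}$ and $p(x)e^\Delta$. Using $\sum_j\lambda_j\dot A_j=\dot c$, the derivative of the population objective is

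$$\mathbb E_p\big[\dot P-P_c\dot c-P_t\dot\Delta+E_t\dot\Delta-\dot E_t\big]=\mathbb E_p\big[E_t\dot\Delta-\dot E_t\big]=\mathcal O(\eta^{2\nu-1}).$$

The last step uses the divisibility of $E_t$ by $(t-c)^{2\nu-1}$, together with $\Delta-c,\ \dot\Delta-\dot c=\mathcal O(\eta)$.

**Estimating it with $k$ evaluations.** The ideal loss has two main terms: $(P_n-P_n')(\Delta)$ at $x$, and $(P_n-P_n')(-\Delta)$ at $x+v$. Each of the finitely many other terms has the form

$$\Lambda\,\psi(c)\,e^{-A_j}\Delta^i,\qquad 0\le i\le n,\quad 0\le j\le m.$$

Here $\Lambda=\mathcal O(\rho^{-m})$ is a scalar, and $\psi$ is a fixed entire function divisible by $c^{2\mu-1}$.

Estimate every power $\Delta^i$ without bias by a product of $i$ independent copies of $a(T)$. Estimate $\psi(c)$ and $e^{-A_j}$ by Lemma 4, from $q$ copies of $\hat c$ and $q$ copies of $\hat A_j$, with independent randomness throughout. Each term then uses at most $n+2mq+q=k$ evaluations.

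By Eqs. (1) and (9), the error in each expected term and the derivative of that error are $\mathcal O(\rho^{\alpha(q+1)-m})$. We take $\epsilon^{-2}$ times the estimated loss as our objective. By Eq. (8),

$$B=\mathcal O\big(\epsilon^{\gamma(2\nu-1)-2}+\epsilon^{2k\gamma-2}\big).$$

This is the claimed order, since $\nu=k-\mathcal O_\beta(\sqrt k)$.

**Gain and margin.** The estimator $\widehat\psi$ is entire and vanishes to order $2\mu-1$ at the origin. Its arguments are $\mathcal O(\epsilon)$. Each term other than the two main ones therefore has size $\mathcal O(\rho^{-m}\epsilon^{2\mu-1})=\mathcal O(\epsilon^\mu)$.

A direction with $\|h\|_0\le1$ changes $\hat c$ at rate $\mathcal O(\epsilon\rho^{-m})$, and changes $\hat A_j$ and $a$ at rate $\mathcal O(\epsilon)$. The derivative of such a term is thus $\mathcal O(\rho^{-2m}\epsilon^{2\mu-1})=\mathcal O(\epsilon)$. The main terms also have derivative $\mathcal O(\epsilon)$, so $M=\mathcal O(1/\epsilon)$.

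By reversal and the explicit coefficients of $P_n$, the main terms contribute

$$2\,\mathbb E_p(P_n-P_n')(\Delta)=1+\frac n{2n-1}\,\mathbb E_p[\Delta+\Delta^2/4]+\mathcal O(\epsilon^3).$$

Since $\mu\ge3$, Lemma 5 applies. ∎

## Appendix B: Extended conclusions

### B.1 Sampling the sixth-order objective with bounded variance

Let $\beta=1$. The linear part of $\ell_0$ causes the small-step variance that is familiar from denoising SM [17] and conditional noise-contrastive estimation [10]. We remove it by antithetic sampling. The symmetry of $v$ gives $\mathbb E\bar a=\frac12\mathbb E[a(T)-a(-T)]$, with $T$ uniform on $[0,1]$. Up to an additive constant, Eq. (3) is therefore $4\epsilon^{-2}$ times the expected sum of

$$\ell_0-1-\frac{\bar a}2,\qquad \frac{a(T)-a(-T)}4,\qquad \frac{R(x+\epsilon v)}{64\epsilon},\qquad -\frac{R(x-\epsilon v)}{64\epsilon},\qquad \frac{(5b_0+b_1)R(x)}{192}.$$

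Choose one of these five terms uniformly and multiply it by $20\epsilon^{-2}$. Each term uses two evaluations. For $\|s\|_1,\|h\|_1\le1$, each term and its derivative in direction $h$ are $\mathcal O(\epsilon^2)$. The sampled loss and its derivative are thus bounded uniformly in $\epsilon$.

### B.2 Updates that are not gradients

Lemma 2 uses the equality of mixed derivatives, so it needs a scalar objective. This hypothesis cannot be dropped. For $z\sim\mathcal N(0,I)$, consider the update whose component along $h$ is

$$\big(s(x)+z/\epsilon\big)^\top h(x+\epsilon z).$$

Let $h_\epsilon(x)=\mathbb E\,h(x+\epsilon z)$. Integration by parts in $z$ and then in $x$ shows that the update has mean $\mathbb E_p[(s-\nabla f)^\top h_\epsilon]$. This vanishes at the truth for every $\epsilon$. It is Stein's identity with a smoothed test function, as used in [18]. Theorem 1 places no restriction on estimating equations of this kind.
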